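# Optimal Neuron Counts for Approximating Analytic and Smooth Functions Using ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many neurons a ReLU network needs to approximate a function uniformly on $[0,1]^d$. For bounded analytic functions and $d\ge5$, the answer is $\Theta(\log^{(d+1)/3}(1/\varepsilon))$. For $d=2,3,4$, the same holds up to a factor $\log\log(1/\varepsilon)$. For Hölder functions of smoothness $s$, the answer is $\Theta(\varepsilon^{-d/(3s)})$ in every dimension, so $N$ neurons achieve the rate $N^{-3s/d}$ in place of the known $N^{-2s/d}$. In both cases the count is the cube root of the metric entropy. The upper bounds use layered networks of unequal widths, and the lower bounds hold for all feedforward architectures with arbitrary real weights.

## 1 Introduction

The number of neurons is a standard measure of the size of a neural network (Liang and Srikant, 2017; Yarotsky, 2017; Shen et al., 2020). Sharp approximation rates, however, are usually stated for the number of weights, or for a common width $w$ and a depth $L$. These results do not determine the best use of $N$ neurons that can be arranged freely. The quantity of interest is

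$$
\nu(f,\varepsilon)=\min\{N:\text{ some ReLU network }\Phi\text{ with }N\text{ neurons has }\|f-\Phi\|_\infty\le\varepsilon\}.
$$

To our knowledge, the exponent governing $\nu$ has remained open for both Hölder and multivariate analytic functions. For Hölder functions, existing constructions give the rate $N^{-2s/d}$ up to logarithms, while VC-dimension bounds only exclude rates faster than $N^{-3s/d}$. For analytic functions, polynomial emulation uses $O(\log^{d+1}(1/\varepsilon))$ neurons, while counting linear pieces gives the lower bound $\Omega(\log(1/\varepsilon))$.

We determine both exponents. Two layers of $N$ neurons are joined by $N^2$ weights, and a narrow chain of $N$ further neurons can read $N$ binary digits. This suggests a capacity of $N^3$ bits. A table lookup is enough to use that capacity for Hölder functions. The analytic case is harder, because each function value depends on all the stored coefficients, while only $O(N)$ digits can be read.

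### 1.1 Summary of results

**Analytic functions.** Theorem 2, the main result, shows that the worst-case value of $\nu(f,\varepsilon)$ has order $\log^{(d+1)/3}(1/\varepsilon)$ for $d\ge5$. For $d=2,3,4$, the upper bound has one extra factor $\log\log(1/\varepsilon)$. A single function satisfies the lower bound for all small $\varepsilon$.

**Unequal widths.** Proposition 1 shows that the product of width and depth must be at least $\log^{(d+1)/2}(1/\varepsilon)$, up to a $\log\log$ factor. No bound stated only in terms of these two quantities can therefore imply Theorem 2.

**Hölder functions.** Theorem 3 gives the optimal error $\Theta((NW)^{-s/d})$ for $N$ neurons and $W$ weights, over the whole range $N\le W\le N^2$ and without logarithmic factors.

### 1.2 Related work

**Finite smoothness.** Yarotsky (2017) obtained the rate $N^{-s/d}$ up to a logarithm. Bit extraction, due to Bartlett et al. (1998), doubles the exponent (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020). For width $w$ and depth $L$, the optimal rate is $(wL)^{-2s/d}$ up to logarithms (Shen et al., 2020; Lu et al., 2021; Siegel, 2023; Nagler, 2026). Bartlett et al. (2019) proved the bound $O(NW)$ on the VC dimension. Theorem 3 rearranges known ingredients: the table lookups of Bartlett et al. (2019) and Shen et al. (2020), and multilevel quantization as in Siegel (2023).

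**Analytic functions.** Liang and Srikant (2017) gave polylogarithmic neuron counts and a logarithmic lower bound. E and Wang (2018) used fixed width and depth $O(\log^{2d}(1/\varepsilon))$, and Opschoor et al. (2022) obtained size $O(\log^{d+1}(1/\varepsilon))$. Recent work treats width and depth jointly (Lai et al., 2026) and considers height-augmented architectures (Li et al., 2026). The metric entropy of the class has order $\log^{d+1}(1/\varepsilon)$ (Kolmogorov and Tikhomirov, 1959).

**Fast polynomial evaluation.** We use the baby-step giant-step splitting of Paterson and Stockmeyer (1973), and Kronecker's packing of several integers into one. Lowering the Taylor order as more input digits are fixed is the idea behind bit-burst evaluation (Chudnovsky and Chudnovsky, 1990). Products of matrices indexed by input digits are known as quantized tensor trains (Oseledets, 2013; Lindsey, 2023). Our additional step is a truncation that keeps all monomials on a lattice with few digits, so that packed numbers can be multiplied by them and then unpacked exactly. The median argument in Appendix A follows Lu et al. (2021) and Siegel (2023).

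### 1.3 Notation

Let $\sigma(t)=\max\{t,0\}$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]^d$. For $0<\varepsilon\le1/4$, put $\Lambda=\log_2(1/\varepsilon)$. The dyadic grid is $G_n=\{0,2^{-n},\dots,1-2^{-n}\}$. For a multi-index $j$, the symbols $|j|$, $j!$ and $x^j$ have their usual meanings. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $d$ and on the class parameter $\rho$ or $s$.

### 1.4 Outline

Section 2 defines the networks and describes the constructions. Section 3 states the results, and Section 4 concludes. Appendices A–D contain the proofs.

## 2 Methodology

**Networks.** A network with $N$ neurons computes $h_1,\dots,h_N$, where $h_i$ is $\sigma$ applied to an affine function of $(x,h_1,\dots,h_{i-1})$. Its output is an affine function of $(x,h_1,\dots,h_N)$. Its *weights* are the nonzero coefficients of these affine functions, including constant terms.

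The network is *layered* if its neurons form layers such that the first layer reads only $x$, every other layer reads only the preceding one, and the output reads only the last. We write $\nu_{\rm lay}\ge\nu$ for the minimal neuron count among layered networks.

**Function classes.** For $\rho>0$, the class $\mathcal A_\rho$ consists of the real functions on $[0,1]^d$ that extend holomorphically, with modulus at most one, to

$$
\Omega_\rho=\{z\in\mathbb C^d:\operatorname{dist}(z_l,[0,1])<\rho\text{ for all }l\}.
$$

For $s=s_0+u$ with $s_0\in\mathbb N_0$ and $0<u\le1$, the class $\mathcal H^s$ consists of the functions whose partial derivatives of order at most $s_0$ are bounded by one, and whose derivatives of order $s_0$ are $u$-Hölder with constant one.

**Lookup network.** A table of $N^3$ digits is stored as an $N\times N$ matrix of $N$-digit numbers. A few wide layers select one entry, and a narrow chain reads the required digit.

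**Contraction network.** An analytic function is approximated by a sum

$$
\sum_\gamma v_\gamma(x)\sum_{i,j}c_{ij\gamma}\,p_i(x)\,q_j(x),
$$

where $i$ and $j$ take about $N$ values and $\gamma$ takes about $N/\Lambda$ values. For each pair $(i,j)$, the coefficients $(c_{ij\gamma})_\gamma$ are packed into one weight. The network generates the vector $p$, applies the packed matrix, and takes the inner product with $q$. The result is one integer with about $N$ digits, which contains every inner sum. The main task is to handle $p$ and $q$ with about one neuron per entry, although each entry must be accurate to order $\Lambda$ digits.

## 3 Theory

### 3.1 General theory for lower bounds

For finite nonempty sets $X\subset[0,1]^d$ and $Y\subset\mathbb R$, the *pattern* of a function $\Phi$ is the array $(\mathbb 1\{\Phi(x)>\theta\})_{x\in X,\theta\in Y}$.

**Theorem 1.** *Let $N,W\ge1$. Networks with at most $N$ neurons and $W$ weights have at most*

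$$
\exp\{CW(N+\log(|X||Y|))\}
$$

*patterns. If the number of weights is unrestricted, this holds with $W=N^2$.*

This is the counting argument of Goldberg and Jerrum (1995) and Bartlett et al. (2019), applied with many thresholds per point. Many thresholds are needed because an analytic function carries order $\Lambda$ bits at each of order $\Lambda^d$ points.

### 3.2 ReLU network theory for analytic functions

**Theorem 2.** *Let $d\ge2$ and $\rho>0$.*

*(a) For every $f\in\mathcal A_\rho$ and $0<\varepsilon\le1/4$,*

$$
\nu_{\rm lay}(f,\varepsilon)\le
\begin{cases}
C\Lambda^{(d+1)/3},&d\ge5,\\
C\Lambda^{(d+1)/3}\log\Lambda,&d=2,3,4.
\end{cases}
$$

*(b) There is $f\in\mathcal A_\rho$ such that $\nu(f,\varepsilon)\ge c\Lambda^{(d+1)/3}$ for all sufficiently small $\varepsilon$.*

For $d\ge5$, the optimal worst-case error with $N$ neurons is therefore $\exp\{-\Theta(N^{3/(d+1)})\}$, with or without skip connections. In two dimensions, $O(\Lambda\log\Lambda)$ neurons suffice for every function in the class, although $x_1^2$ alone already needs order $\Lambda$.

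The next result shows that layers of a common width cannot achieve these counts.

**Proposition 1.** *Let $\varepsilon$ be sufficiently small. If every $f\in\mathcal A_\rho$ is within $\varepsilon$ of a layered network with $L$ layers of at most $w$ neurons each, then*

$$
wL\ge c\,\Lambda^{(d+1)/2}/\sqrt{\log\Lambda}.
$$

### 3.3 ReLU network theory for Hölder functions

**Theorem 3.** *Let $d\ge1$, $s>0$ and $1\le N\le W\le N^2$.*

*(a) Every $f\in\mathcal H^s$ is within $C(NW)^{-s/d}$ of a layered network with at most $CN$ neurons and $CW$ weights.*

*(b) Some $f\in\mathcal H^s$ is at distance at least $c(NW)^{-s/d}$ from every network with at most $N$ neurons and $W$ weights. For $W=N^2$, the restriction on weights can be dropped.*

*In particular, the suprema of $\nu(f,\varepsilon)$ and $\nu_{\rm lay}(f,\varepsilon)$ over $\mathcal H^s$ are both $\Theta(\varepsilon^{-d/(3s)})$ as $\varepsilon\to0$.*

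The endpoint $W=N$ recovers the known rate $W^{-2s/d}$. Adding connections among the same number of neurons then improves the rate until it reaches $N^{-3s/d}$.

## 4 Conclusion

The optimal number of neurons is the cube root of the metric entropy for Hölder classes, and for analytic classes in dimension at least five. In dimensions two to four, we determine the analytic exponent but leave a gap of $\log\log(1/\varepsilon)$. It comes from the harmonic sum in Lemma 4, and we do not know whether it can be removed.

Like other bit-extraction constructions, ours use weights of large magnitude and precision that depend discontinuously on the target. They also use up to order $N^2$ weights, so the saving is in nonlinear units rather than in arithmetic operations.

## Appendix A. Neural Network Preliminaries

### A.1 Staged programs

We first work on a finite set of inputs. A *staged program* is a sequence of stages. A *register* is an affine function of the outputs of the preceding stage, or of the input at the first stage. Each stage applies any number of the following operations to registers, in parallel:

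$$
\begin{aligned}
\text{copy:}&\quad v=\sigma(v)-\sigma(-v),\\
\text{test:}&\quad \mathbb 1\{v\ge0\}=\sigma(Kv+1)-\sigma(Kv),\\
\text{select:}&\quad \beta v=\sigma(v-K(1-\beta))-\sigma(-v-K(1-\beta)),\qquad\beta\in\{0,1\}.
\end{aligned}
$$

Every register takes finitely many values, so these identities are exact for sufficiently large $K$.

The *cost* of a program is its number of operations, including the copies that keep values for later stages. A program of cost $\Gamma$ is thus a layered network with $2\Gamma$ neurons. It has $O(\Gamma+\Gamma')$ weights, where $\Gamma'$ counts the nonzero coefficients of the registers, once per use. Affine maps between stages use no neurons.

We use three routines.

**Reading digits.** For $v\in[0,2)$, the update $\beta=\mathbb 1\{v\ge1\}$, $v\leftarrow2(v-\beta)$ produces the next binary digit. With $O(1)$ registers and $O(b)$ stages, we can read the first $b$ digits and accumulate any fixed linear combination of them. In particular, we can truncate a number or reverse its digits. Other bounded nonnegative numbers are rescaled first.

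**Multiplication.** To multiply a real register by a $b$-digit number, read the digits and add the selected multiples of the register. This is exact and costs $O(b)$.

**Switching products.** A *switching product* is a product of $O(n)$ real matrices, each of which is constant or depends on one digit of $x\in G_n^d$. The digits of each coordinate are used in increasing or in decreasing order. The *size* of the product is the sum, over its factors, of the numbers of rows and columns.

A factor that depends on a digit $\beta$ is applied as

$$
A^{(0)}v+\beta\,(A^{(1)}-A^{(0)})v.
$$

We compute the digit reversals of the coordinates once, at the start, and carry them along with $x$. The next digit is then available in $O(1)$ stages in either order. Hence a switching product of size $\Gamma$ can be applied to a vector of registers in $O(n)$ stages, at cost $O(\Gamma+n)$. Its transpose is a switching product of the same size.

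For example, multiplication by $e^{-\alpha\cdot x}$, for fixed $\alpha$, is a switching product of $1\times1$ matrices and costs $O(n)$.

### A.2 From the grid to the cube

Let $\omega_f$ be the modulus of continuity of $f$ for the maximum norm.

**Lemma 1.** *Suppose a layered network $\Phi$ with $N$ neurons and $W$ weights satisfies $|\Phi-f|\le\eta$ on $G_n^d$. Then a layered network with $O(N+n)$ neurons and $O(W+N+n)$ weights approximates $f$ on $[0,1]^d$ within $\eta+\omega_f(2^{1-n})$.*

*Proof.* Put $\kappa=1/(2d+1)$. For $a=0,\dots,2d$ and $t\in[0,1]$, define

$$
u_a(t)=\min\{\max\{2^nt-a\kappa,0\},2^n-1\},\qquad Q_a(t)=2^{-n}\lfloor u_a(t)\rfloor.
$$

Then $Q_a(t)\in G_n$ and $|Q_a(t)-t|\le2^{1-n}$.

Call $a$ *bad for $t$* if $2^nt$ lies in $(a\kappa-\kappa,a\kappa)$ modulo one. At most one $a$ is bad for each $t$. For every other $a$, the fractional part of $u_a(t)$ is at most $1-\kappa$. The ramp $\sigma(v/\kappa+1)-\sigma(v/\kappa)$ then equals $\mathbb 1\{v\ge0\}$ whenever $v-u_a(t)$ is an integer. Successive comparison with, and conditional subtraction of, $2^{n-1},\dots,1$ therefore computes $Q_a(t)$ with $O(n)$ neurons and weights.

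For each $a$, apply this network to every coordinate and feed the result to a copy of $\Phi$. For any $x$, at least $d+1$ values of $a$ are bad for no coordinate. Their outputs are within $\eta+\omega_f(2^{1-n})$ of $f(x)$, and hence so is the median of all $2d+1$ outputs. The median is computed by a fixed number of minima and maxima. ∎

## Appendix B. Proof for the General Theory

We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995). If $M\ge W$, then $M$ polynomials of degree at most $D\ge1$ in $W$ real variables have at most $(8eDM/W)^W$ sign vectors in $\{-,0,+\}^M$. By repeating polynomials if necessary, for every $M\ge1$ the number is at most

$$
(8eDM)^W. \tag{1}
$$

*Proof of Theorem 1.* Every network with at most $N$ neurons is an instance of the complete architecture, which has $p=\sum_{i=1}^{N+1}(d+i)\le CN^2$ coefficients. We may assume $W\le p$. There are at most $p^W$ ways to choose $W$ coefficients that may be nonzero. Fix one choice.

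For each $x\in X$ and $\tau\in\{0,1\}^N$, replace the activation of neuron $i$ by multiplication by $\tau_i$. The $N$ preactivations, and the output minus each $\theta\in Y$, become polynomials of degree at most $N+1$ in the $W$ coefficients. This gives $|X|2^N(N+|Y|)$ polynomials.

Their signs determine the true state of each neuron at each $x$, by induction on the neuron index. They therefore determine the pattern. By (1), the number of patterns is at most

$$
\bigl\{8ep(N+1)|X|2^N(N+|Y|)\bigr\}^W\le\exp\{CW(N+\log(|X||Y|))\}.
$$

Taking $W=p$ gives the last assertion. ∎

## Appendix C. Network Theory for Analytic Functions

Set $r=1$ if $d\in\{2,3,4\}$, and $r=2$ if $d\ge5$. Split the variables as $x=(x',x'',y)$, where $x'$ and $x''$ have $r$ coordinates each.

*Proof outline.* Lemma 2 replaces $f$ by a polynomial in $x'$, $x''$ and the exponentials of $-y$. Lemmas 3 and 4 construct approximate monomials that have few digits and a small switching product. Lemma 5 builds the contraction network. Section C.4 proves the lower bounds.

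### C.1 Polynomial approximation

**Lemma 2.** *For $f\in\mathcal A_\rho$ and $D\ge1$, there is a function*

$$
F(x)=\sum_{j,k,\mu}c_{jk\mu}\,(x')^j(x'')^ke^{-\mu\cdot y}, \tag{2}
$$

*with all exponents in $\{0,\dots,D-1\}$, such that $\|f-F\|_\infty\le Ce^{-cD}$ and $\sum|c_{jk\mu}|\le C^D$.*

*Proof.* Let $g(x',x'',w)=f(x',x'',-\log w)$, with the logarithm taken coordinatewise. This function is holomorphic and bounded by one near a product of Bernstein ellipses around $[0,1]^{2r}\times[1/e,1]^{d-2r}$. The ellipse parameter $\vartheta>1$ depends only on $\rho$.

A univariate holomorphic function bounded by $M$ on such an ellipse has $i$th Chebyshev coefficient at most $2M\vartheta^{-i}$ in modulus (Trefethen, 2019, Theorem 8.1). Applying this in each variable bounds the coefficient of $g$ with multi-index $i$ by $2^d\vartheta^{-|i|}$. Truncating to degrees below $D$ gives the error bound.

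We convert to monomials with the estimate used in one variable by Ren et al. (2026). Let $\|\cdot\|_1$ denote the sum of the absolute coefficients of a polynomial. For affine $A$, the recurrence $T_{i+1}(A)=2AT_i(A)-T_{i-1}(A)$ gives $\|T_i(A)\|_1\le(2\|A\|_1+1)^i$. Summing over the truncated expansion proves the coefficient bound. ∎

### C.2 Monomials with few digits

Fix $n\ge2$ and put $\mathcal K=\{0,\dots,n-1\}^r$. Write $z\in G_n^r$ as $z_l=\sum_{i=1}^n\beta_{li}2^{-i}$. For an array $\mathbf e=(e_{li})$ of nonnegative integers, define

$$
\deg\mathbf e=\Bigl(\sum_ie_{li}\Bigr)_{l\le r},\qquad
\operatorname{wt}\mathbf e=\sum_{l,i}i\,e_{li},\qquad
J_i=\sum_l\sum_{i'\ge i}e_{li'},
$$

and

$$
\pi_{\mathbf e}(z)=\prod_{l,i}\frac{(\beta_{li}2^{-i})^{e_{li}}}{e_{li}!},\qquad 0^0=1.
$$

The multinomial theorem gives $z^j=j!\sum_{\deg\mathbf e=j}\pi_{\mathbf e}(z)$. Each term $j!\pi_{\mathbf e}(z)$ is a nonnegative integer multiple of $2^{-\operatorname{wt}\mathbf e}$. Also,

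$$
\operatorname{wt}\mathbf e=\sum_{i=1}^nJ_i,\qquad iJ_i\le\operatorname{wt}\mathbf e. \tag{3}
$$

We want to keep only the terms of small weight. Recording the weight exactly would make the matrices too large, so we use cheaper tests.

For $r=1$, call $\mathbf e$ *admissible* if

$$
J_i\le10n/i\qquad\text{for all }i. \tag{4}
$$

For $r=2$, we add a coarse counter. Put $T=\lfloor\log_2n\rfloor$ and $\omega_{T+1}=0$. For $t=T,\dots,0$, let

$$
\omega_t=\text{the least multiple of }(t+1)^{-2}\text{ that is at least }\omega_{t+1}+2^tJ_{2^t}/n. \tag{5}
$$

In this case $\mathbf e$ is admissible if (4) holds and $\omega_0\le22$.

In both cases, define

$$
b_j(z)=j!\sum_{\mathbf e\text{ admissible},\ \deg\mathbf e=j}\pi_{\mathbf e}(z),\qquad j\in\mathcal K.
$$

**Lemma 3.** *We have $0\le b_j(z)\le1$, $|b_j(z)-z^j|\le2^{-n}$ and $b_j(z)\in2^{-B}\mathbb Z$, where*

$$
B=\begin{cases}\lceil10n(1+\log n)\rceil,&r=1,\\22n,&r=2.\end{cases}
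$$

*Proof.* We first show that

$$
\operatorname{wt}\mathbf e\le10n\ \Longrightarrow\ \mathbf e\text{ is admissible}\ \Longrightarrow\ \operatorname{wt}\mathbf e\le B. \tag{6}
$$

For $r=1$, both implications follow from (3).

For $r=2$, one unit at position $i$ contributes $\sum_{2^t\le i}2^t\in[i,2i]$ to $\sum_t2^tJ_{2^t}$. The rounding errors in (5) total less than $2$.It follows that

$$
\operatorname{wt}(\mathbf e)/n\le\omega_0\le2\operatorname{wt}(\mathbf e)/n+2.
$$

Together with (3), this proves (6).

The second implication in (6) gives the lattice property. All terms are nonnegative, so $0\le b_j(z)\le z^j\le1$. Every omitted term has weight above $10n$, and hence

$$
z^j-b_j(z)\le2^{-5n}\sum_{\deg\mathbf e=j}\frac{j!}{\prod e_{li}!}\,2^{-\operatorname{wt}(\mathbf e)/2}
=2^{-5n}\Bigl(\sum_{i=1}^n2^{-i/2}\Bigr)^{|j|}\le2^{-5n}4^{2n}=2^{-n}.\qquad∎
$$

**Lemma 4.** *The column vector $(b_j(z))_{j\in\mathcal K}$ is a switching product of size at most $\Gamma$, where $\Gamma=Cn\log n$ for $r=1$ and $\Gamma=Cn^2$ for $r=2$.*

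*Proof.* Process the positions in the order $i=n,\dots,1$.

**States.** After position $i$, keep a vector $U_i(j,\omega)$ indexed by $j\in\mathbb N_0^r$ with $|j|\le10n/i$, and by a label $\omega$. For $r=1$ there is only one label. For $r=2$ the label is the most recent value in (5), restricted to be at most $22$.

The entry $U_i(j,\omega)$ is the sum of $\pi_{\mathbf e}(z)$ over arrays that are supported on positions at least $i$, satisfy (4) at those positions, and have degree $j$ and label $\omega$. Initially, $U_{n+1}$ is the scalar $1$, with degree and label zero.

**Transitions.** Extend $U_{i+1}$ by zeros to the degrees $|j|\le10n/i$. For each coordinate $l$, do nothing if $\beta_{li}=0$. If $\beta_{li}=1$, apply

$$
U(j,\omega)\leftarrow\sum_{h=0}^{j_l}\frac{2^{-ih}}{h!}\,U(j-h\mathbf 1_l,\omega),
$$

where $\mathbf 1_l$ is the $l$th unit vector. This factor depends on one digit and sums over the choices $e_{li}=h$. The set of allowed degrees is downward closed, so no term satisfying (4) is lost between coordinates.

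If $r=2$ and $i=2^t$, move each entry to the label given by (5). Add entries that receive the same index, and discard labels above $22$. This is a constant linear map, because $J_{2^t}=|j|$ is part of the index. The counter never decreases, so discarding early is equivalent to requiring $\omega_0\le22$.

A final constant map gives $b_j=j!\sum_\omega U_1(j,\omega)$.

**Size.** For $r=1$, the dimensions at position $i$ are $O(n/i)$, with sum $O(n\log n)$. For $r=2$, there are $O(\log^2(2i))$ labels at position $i$. The size is then at most

$$
C\sum_{i=1}^n(n/i)^2\log^2(2i)=O(n^2).\qquad∎
$$

### C.3 The contraction network

**Lemma 5.** *Let $F$ have the form (2), with all exponents below $n$ and $\sum|c_{jk\mu}|\le1$. A staged program approximates $F$ on $G_n^d$ within $(n^d+4)2^{-n}$. Its cost is $O(n^{(d+1)/3})$ for $d\ge5$, and $O(n^{(d+1)/3}\log n)$ for $d=2,3,4$.*

*Proof.* **Splitting the exponents.** Let $q=\lceil n^{1/3}\rceil$ and $I=\{0,\dots,q-1\}$. For $d\le4$, put

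$$
A_1=I^{d-2},\qquad A_2=qA_1,\qquad A_3=q^2A_1.
$$

For $d\ge5$, put

$$
A_1=I^{d-5}\times\{0\},\qquad A_2=qA_1,\qquad A_3=(q^2I^{d-5})\times\{0,\dots,n-1\}.
$$

Here $I^0$ is a singleton. Expansion in base $q$ writes each exponent $\mu$ uniquely as $\alpha+\alpha'+\gamma$, with $(\alpha,\alpha',\gamma)\in A_1\times A_2\times A_3$. Reindex the coefficients as $c_{jk\alpha\alpha'\gamma}$, setting unused ones to zero.

Put $M=|A_1|=|A_2|$ and $S=|A_3|$. The orders of the relevant quantities are:

| | $M$ | $\Gamma$ | $S$ | $B$ |
|---|---|---|---|---|
| $d=2,3,4$ | $n^{(d-2)/3}$ | $n\log n$ | $n^{(d-2)/3}$ | $n\log n$ |
| $d\ge5$ | $n^{(d-5)/3}$ | $n^2$ | $n^{(d-2)/3}$ | $n$ |

It therefore suffices to achieve cost $O(M\Gamma+SB)$.

**Rounding.** Round each coefficient toward zero to a multiple $\tilde c$ of $2^{-n}$. Put $a_\alpha(y)=2^{-n}\lfloor2^ne^{-\alpha\cdot y}\rfloor$, and define

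$$
t_\gamma(x)=\sum_{j,k,\alpha,\alpha'}\tilde c_{jk\alpha\alpha'\gamma}\,b_j(x')a_\alpha(y)\,b_k(x'')a_{\alpha'}(y),\qquad
\tilde F(x)=\sum_{\gamma\in A_3}e^{-\gamma\cdot y}t_\gamma(x).
$$

There are at most $n^d$ nonzero coefficients. Each of the four approximate factors lies in $[0,1]$ and has error at most $2^{-n}$. Thus $|F-\tilde F|\le(n^d+4)2^{-n}$ on the grid. We now compute $\tilde F$ exactly.

**Packing.** Let $H=2B+3n$. By Lemma 3, $|t_\gamma|\le1$ and $t_\gamma\in2^{-H}\mathbb Z$. Hence $2^H(t_\gamma+1)$ is an integer in $[0,2^{H+1}]$. Enumerate $A_3$ as $\gamma_0,\dots,\gamma_{S-1}$, and set

$$
Z(x)=\sum_{i=0}^{S-1}2^{(H+2)i}\,2^H\bigl(t_{\gamma_i}(x)+1\bigr).
$$

The binary expansion of $Z$ consists of $S$ blocks of $H+2$ digits, and block $i$ is $2^H(t_{\gamma_i}+1)$. Interchanging the sums gives

$$
Z(x)=Z_0+\sum_{\alpha'}a_{\alpha'}(y)\sum_kb_k(x'')\sum_{j,\alpha}V_{(k,\alpha'),(j,\alpha)}\,b_j(x')a_\alpha(y), \tag{7}
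$$

where $Z_0$ is a constant and $V$ is the constant matrix

$$
V_{(k,\alpha'),(j,\alpha)}=2^H\sum_{i=0}^{S-1}2^{(H+2)i}\,\tilde c_{jk\alpha\alpha'\gamma_i}.
$$

**Contraction.** Evaluate (7) from right to left.

1. Compute and truncate $e^{-\alpha\cdot y}$ for all $\alpha\in A_1\cup A_2$ in parallel. This costs $O(Mn)$.
2. Apply the switching product of Lemma 4 at $x'$ to each scalar $a_\alpha$, $\alpha\in A_1$. This gives all the numbers $b_j(x')a_\alpha$ at cost $O(M\Gamma)$.
3. Apply $V$, which is a linear map between stages and has no cost.
4. For each $\alpha'\in A_2$, apply the transposed switching product at $x''$. This performs the sums over $k$ at cost $O(M\Gamma)$.
5. Multiply each result by the $(n+1)$-digit number $a_{\alpha'}$, sum, and add $Z_0$. This costs $O(Mn)$.

The copies in each step run in parallel, so there are $O(n)$ stages. Carrying the numbers $a_{\alpha'}$ through them costs $O(Mn)$.

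**Unpacking.** Read the digits of $Z$ from the top. After each block, recover $t_\gamma$, multiply it by $e^{-\gamma\cdot y}$, and add the result to an accumulator. This uses $O(1)$ registers and $O(H+n)=O(B)$ stages per block, so it costs $O(SB)$ and returns $\tilde F$.

Computing the digit reversals, and carrying them and $x$ through the whole program, adds $O(n+SB)$. The total cost is $O(M\Gamma+SB)$. ∎

*Proof of Theorem 2(a).* Choose $D=O(\Lambda)$ in Lemma 2 so that $\|f-F\|_\infty\le\varepsilon/3$, and let $C_0^D$ be its coefficient bound. By Cauchy's estimate, $f$ is Lipschitz with a constant depending only on $d$ and $\rho$. We can therefore choose $n=O(\Lambda)$, with $n\ge\max\{D,2\}$, such that

$$
C_0^D(n^d+4)2^{-n}\le\varepsilon/3,\qquad\omega_f(2^{1-n})\le\varepsilon/3.
$$

Apply Lemma 5 to $F/C_0^D$, rescale the output, and apply Lemma 1. ∎

### C.4 Lower bounds

Put $R=2(1+\rho)$, and let the $\xi_j$ be independent and uniform on $[-1,1]$. The random function

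$$
f_\xi(x)=2^{-d}\sum_{j\in\mathbb N_0^d}\xi_jR^{-|j|}x^j
$$

always belongs to $\mathcal A_\rho$, since $|z_l|<R/2$ on $\Omega_\rho$.

**Lemma 6.** *For all sufficiently small $\varepsilon$, there are sets $X$ and $Y$ with $|X|\le C\Lambda^d$ and $|Y|\le C/\varepsilon$ that have the following property. If a family $\mathcal N$ has at most $\Pi$ patterns on them, then*

$$
\mathbb P\Bigl\{\inf_{\Phi\in\mathcal N}\|f_\xi-\Phi\|_\infty<2\varepsilon\Bigr\}\le\Pi\exp(-c\Lambda^{d+1}).
$$

*Proof.* Let $D=\lfloor c_1\Lambda\rfloor$ for a small constant $c_1$. Take

$$
X=\{0,1/D,\dots,(D-1)/D\}^d,\qquad Y=\varepsilon\mathbb Z\cap[-3,3].
$$

Condition on all $\xi_j$ with $j\notin\{0,\dots,D-1\}^d$.

Suppose $f_\xi$ and $f_{\xi'}$ share these coefficients and are within $2\varepsilon$ of members of $\mathcal N$ with the same pattern. Then $|f_\xi-f_{\xi'}|\le5\varepsilon$ on $X$. Their difference is a polynomial of degree below $D$ in each variable.

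The univariate Lagrange polynomials $\ell_i(t)=\prod_{h\ne i}(Dt-h)/(i-h)$ satisfy

$$
\sum_{i=0}^{D-1}\|\ell_i\|_1\le\sum_{i=0}^{D-1}\frac{(2D)^{D-1}}{i!\,(D-1-i)!}=\frac{(4D)^{D-1}}{(D-1)!}\le(4e)^D.
$$

Tensor-product interpolation therefore gives

$$
|\xi_j-\xi'_j|\le5\cdot2^d\varepsilon(4eR)^{dD}\le\sqrt\varepsilon,\qquad j\in\{0,\dots,D-1\}^d,
$$

provided $c_1$ and $\varepsilon$ are small enough. Each pattern thus accounts for conditional probability at most $\varepsilon^{D^d/2}\le\exp(-c\Lambda^{d+1})$. A union bound completes the proof. ∎

*Proof of Theorem 2(b).* Take $\varepsilon=2^{-n}$ and $N=\lfloor c_2n^{(d+1)/3}\rfloor$, with $c_2\le1$. Since $d\ge2$, we have $n\le n^{(d+1)/3}$. For large $n$, Theorem 1 applied to the sets in Lemma 6 gives

$$
\log\Pi\le CN^2(N+n)\le2Cc_2^2\,n^{d+1}.
$$

For small $c_2$, the probabilities in Lemma 6 are summable over $n$. By the Borel–Cantelli lemma, almost surely $\nu(f_\xi,2^{-n})>N$ for all large $n$. Monotonicity in $\varepsilon$ gives the claim for all small $\varepsilon$. ∎

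*Proof of Proposition 1.* We may assume $wL\le\Lambda^{d+1}$. On a line, the network has at most $(w+1)^L$ affine pieces. The function $(1+\rho)^{-2}x_1^2$ lies in $\mathcal A_\rho$, and its affine approximation error on an interval of length $h$ in the $x_1$ direction is at least $ch^2$. Consequently,

$$
\Lambda\le CL\log(w+1)\le CL\log\Lambda. \tag{8}
$$

The architecture has $p\le Cw^2L$ coefficients. We count its patterns layer by layer, as in Bartlett et al. (1998). Once the signs in all earlier layers are fixed on $X$, the preactivations of the next layer are $w|X|$ polynomials of degree at most $L$. The output comparisons are $|X||Y|$ polynomials of degree at most $L+1$. By (1) and (8),

$$
\log\Pi\le pL\log(8eLw|X|)+p\log(8e(L+1)|X||Y|)\le C(wL)^2\log\Lambda.
$$

By hypothesis, the event in Lemma 6 has probability one. Hence $\log\Pi\ge c\Lambda^{d+1}$, which proves the claim. ∎

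## Appendix D. Network Theory for Hölder Functions

### D.1 The lookup network

**Lemma 7.** *Let $g(u,v,h)$ be integers of modulus $O(1)$, indexed by integers $0\le u,v<A$ and $0\le h<H$. A staged program computes $g$ from $(u,v,h)$ using $O(A+H)$ neurons and $O(A^2+H)$ weights.*

*Proof.* Shift the entries to be nonnegative. Pack $(g(u,v,h))_h$ into an integer $Z_{uv}$, using $O(1)$ digits per entry.

Compute all indicators $\mathbb 1\{u=i\}$ and $\mathbb 1\{v=i\}$ as differences of $O(A)$ tests. The $A$ registers $\sum_iZ_{ij}\mathbb 1\{u=i\}$, for $j<A$, use $O(A^2)$ coefficients. Multiply the $j$th by $\mathbb 1\{v=j\}$ and sum, obtaining $Z_{uv}$.

Finally, read its $H$ blocks in turn and retain the one whose position equals $h$. This takes $O(H)$ stages with $O(1)$ registers. ∎

### D.2 Proof of Theorem 3

**Multilevel approximation.** For a half-open dyadic cube $Q$ of side $2^{-\ell}$, let $x_Q$ be its lower corner and put $\zeta_Q(x)=2^\ell(x-x_Q)$. The Taylor polynomial $T_Q$ of degree $s_0$ at $x_Q$ satisfies $|f-T_Q|\le C2^{-\ell s}$ on $Q$.

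Define polynomials $P_Q$ recursively. Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ when $\ell=0$. Expand

$$
T_Q-P_{Q'}=2^{-\ell s}\sum_{|\mu|\le s_0}\theta_{Q\mu}\zeta_Q^\mu,
$$

and set

$$
P_Q=P_{Q'}+2^{-\ell s}\sum_{|\mu|\le s_0}\lfloor\theta_{Q\mu}\rfloor\zeta_Q^\mu.
$$

Each coefficient is rounded by less than one. Thus $|f-P_Q|\le C2^{-\ell s}$ on $Q$, with a constant independent of $\ell$. Applying this to the parent gives $|T_Q-P_{Q'}|\le C2^{-\ell s}$ on $Q$. Equivalence of norms on polynomials of degree at most $s_0$ then gives $|\theta_{Q\mu}|\le C$.

Let $L$ be the largest integer with $2^{Ld}\le NW$, and let $Q_\ell(x)$ be the cube of level $\ell$ containing $x$. On $[0,1)^d$, the function

$$
f_L(x)=\sum_{\ell=0}^L2^{-\ell s}\sum_{|\mu|\le s_0}\lfloor\theta_{Q_\ell(x),\mu}\rfloor\,\zeta_{Q_\ell(x)}(x)^\mu \tag{9}
$$

has error at most $C2^{-Ls}\le C(NW)^{-s/d}$.

**Evaluation.** Put $n=1+\lceil L\max\{1,s\}\rceil$. We compute (9) exactly on $G_n^d$, adding its terms one after another.

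Let $\lambda_\ell=2^{-(L-\ell)d/3}$. Let $A_\ell$ and $H_\ell$ be the least powers of two that are at least $\max\{1,\lambda_\ell\sqrt W\}$ and $\max\{1,\lambda_\ell N\}$, respectively. Then $A_\ell^2H_\ell\ge2^{\ell d}$. The $\ell d$ digits identifying $Q_\ell(x)$ can therefore be divided among the three indices of Lemma 7, which returns the coefficient in (9).

Forming the indices, and multiplying by at most $s_0$ coordinates of $\zeta_{Q_\ell(x)}$, costs $O(n)$ per term. There are $O(n)$ terms, and $n^2=O(\log^2(2N))=O(N)$. Only $O(1)$ registers are carried between terms. Since $\lambda_\ell$ is geometric, the totals are

$$
O\Bigl(n^2+\sum_\ell(A_\ell+H_\ell)\Bigr)=O(N)\ \text{ neurons},\qquad
O\Bigl(n^2+\sum_\ell(A_\ell^2+H_\ell)\Bigr)=O(W)\ \text{ weights}.
$$

Finally, $\omega_f(2^{1-n})\le C2^{-n\min\{1,s\}}\le C2^{-Ls}$. Lemma 1 proves part (a).

**Lower bound.** Divide the cube into $m=K^d$ equal subcubes with centers $x_i$. Fix a smooth $\varphi$, compactly supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. For a small constant $c_0$, all the functions

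$$
c_0K^{-s}\sum_{i=1}^m\tau_i\,\varphi(K(x-x_i)),\qquad\tau\in\{-1,1\}^m,
$$

belong to $\mathcal H^s$. If each could be approximated with error below $c_0K^{-s}$, the networks would have $2^m$ patterns on the centers at threshold zero. Theorem 1 would then give

$$
m\log2\le CW(N+\log m).
$$

Take $K=\lceil(C_1NW)^{1/d}\rceil$. Then $C_1NW\le m\le2^dC_1N^3$, so the right side is at most $CNW(4+d+\log C_1)$. This is a contradiction for a sufficiently large constant $C_1$. The unrestricted case follows in the same way from the last assertion of Theorem 1. This proves part (b). ∎
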